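# A Short Proof of Consistency for Graph Based Anomaly Localization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anomaly localization asks which sensors are responsible for a difference between two datasets. Hara, Morimura, Takahashi, Yanagisawa and Suzuki showed that a quadratic program on the simplex identifies the healthy sensors exactly, provided that a difference graph is estimated accurately enough. In this paper, we give a short proof of their theorem with the same constant. The proof combines first-order optimality with one evaluation of a positive semidefinite form. It involves no auxiliary optimization problem, matrix inverse, or uniqueness argument. Changing one line gives a stronger theorem, in which the tolerated error depends on the number of healthy sensors rather than the total number. An example shows that this tolerance is optimal up to a factor that tends to two.

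## 1 Introduction

Anomaly localization is the problem of finding the faulty sensors in a system whose behavior has changed. In the graph based approach, one estimates the dependencies among the sensors before and after the change, and looks for the nodes that account for the difference.

Idé et al. [1, 2] developed this approach by scoring the change in the neighborhood of each node. Hara et al. [3] recast it as a sparsest subgraph problem and relaxed that problem to a quadratic program (QP). Their main result [3, Theorem 2] states that the support of the QP solution is exactly the healthy set. A subsequent study [4] carried the formulation over to nonparametric models, with a consistency analysis of the combinatorial estimator rather than the QP.

The usual route to such a support guarantee is the primal–dual witness method [5]. One solves the problem restricted to the true support, checks that this candidate is positive there, verifies optimality on the other coordinates, and uses convexity to exclude other solutions. We ask whether the guarantee can instead be read directly from an arbitrary solution.

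We make two contributions. First, we give such a direct proof. It takes two short steps and relies on no outside result. Second, we show that the same argument tolerates a larger estimation error and covers every stationary point, even when the estimated problem is not convex.

The ingredients have precedents. Shifting mass between two coordinates of the simplex is familiar from Motzkin and Straus [6]. For unweighted graphs without noise, a neighbor count condition of the form (2) below appears in Luz's study of a convex QP bound on the independence number [7]. Our second step adapts the Schur complement argument by which the irrepresentable condition excludes false positives for the Lasso, as presented by Bühlmann and van de Geer [8, Chapter 7]. Slawski and Hein [9] use a related projection for nonnegative least squares. What we add is the observation that this device, applied to the *true* matrix, gives the whole theorem of [3] with its exact constant.

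The original proof is in the supplement to [3], which we were unable to consult, and we know of no later proof. Our comparison is therefore with the witness method in general, and is not a line-by-line comparison with that supplement.

## 2 Anomaly Localization on a Difference Graph

We recall the model and the estimators of [3].

### 2.1 Problem Setting

Let $\Lambda_{\rm A},\Lambda_{\rm B}\in\mathbb R^{d\times d}$ be the symmetric adjacency matrices of the dependency graphs before and after the change. The sensors $\{1,\dots,d\}$ are partitioned into a healthy set $\mathcal I$ of size $k\ge1$ and a faulty set $\mathcal J$. The two matrices are assumed to agree on $\mathcal I\times\mathcal I$. The difference graph $\Gamma_{ij}:=|\Lambda_{{\rm A},ij}-\Lambda_{{\rm B},ij}|$ therefore has the following properties, which we assume throughout.

**Assumption 1 (Difference Graph)** *The matrix $\Gamma$ is symmetric and entrywise nonnegative, and $\Gamma_{ii'}=0$ for all $i,i'\in\mathcal I$.*

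The goal is to recover $\mathcal I$ from a symmetric estimate $\hat\Gamma$. In applications, $\hat\Gamma_{ij}=|\hat\Lambda_{{\rm A},ij}-\hat\Lambda_{{\rm B},ij}|$ for symmetric estimators $\hat\Lambda_{\rm A}$ and $\hat\Lambda_{\rm B}$. With $|||X|||_\infty:=\max_{i,j}|X_{ij}|$, we denote the estimation error by
$$\varepsilon:=|||\hat\Gamma-\Gamma|||_\infty .$$

### 2.2 The Estimators

When $k$ is known, one can minimize $\sum_{i,j\in\mathcal K}\hat\Gamma_{ij}$ over sets $\mathcal K$ of size $k$. The analysis of this estimator is immediate. Each such sum is within $k^2\varepsilon$ of its true value, so if $\mathcal I$ beats all other sets of size $k$ by a gap $h$ under $\Gamma$, it remains the unique minimizer when $2k^2\varepsilon<h$. This covers [3, Theorem 1]; the threshold $h/2k^2$ appears in [4].

That problem is NP-hard in general. The relaxation in [3], which does not require $k$, is defined as follows. Put $A_\mu:=\Gamma+\mu I_d$ and $\hat A_\mu:=\hat\Gamma+\mu I_d$, so that $|||\hat A_\mu-A_\mu|||_\infty=\varepsilon$, and take
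$$\tilde{\boldsymbol s}\in\operatorname*{argmin}_{\boldsymbol s\in\mathbb R^d}\ \boldsymbol s^\top\hat A_\mu\boldsymbol s,\quad\text{s.t. }\ \mathbf 1_d^\top\boldsymbol s=1,\ \ \boldsymbol s\ge\mathbf 0_d. \tag{1}$$
The estimated healthy set is $\tilde{\mathcal I}_0:=\{i;\ \tilde s_i>0\}$.

## 3 A Direct Proof of Consistency

We now state the results and explain the argument. Complete proofs are in the supplemental material after the references.

### 3.1 The Recovery Theorem

**Theorem 1 (Hara et al. [3, Theorem 2])** *Assume that $\mu+\lambda_{\min}(\Gamma)>0$ and that, for some $\delta>0$,*
$$\sum_{i\in\mathcal I}\Gamma_{ji}\ge(1+\delta)\mu\qquad\text{for all }j\in\mathcal J. \tag{2}$$
*If $\varepsilon<B_\delta\mu/d$, where*
$$B_\delta:=\frac{\sqrt{(2+\delta)^2+8\delta(1+\delta)}-(2+\delta)}{4(1+\delta)},$$
*then every solution of (1) satisfies $\tilde{\mathcal I}_0=\mathcal I$.*

**Corollary 1 ([3, Corollary 2])** *Fix $\Gamma$, $\mu$ and $\delta>0$ satisfying $\mu+\lambda_{\min}(\Gamma)>0$ and (2). If $\hat\Lambda_{\rm A}\to\Lambda_{\rm A}$ and $\hat\Lambda_{\rm B}\to\Lambda_{\rm B}$ in probability, then $P(\tilde{\mathcal I}_0\ne\mathcal I)\to0$.*

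The proof studies the vector $\boldsymbol g=A_\mu\tilde{\boldsymbol s}$, the true matrix applied to the estimated solution. Let $M$ be its largest entry on the support of $\tilde{\boldsymbol s}$. Optimality forces every entry of $\boldsymbol g$ to exceed $M/(1+\delta)$. If any mass lay on $\mathcal J$, this bound and (2) would produce an explicit vector $\boldsymbol z$ with $\boldsymbol z^\top A_\mu\boldsymbol z<0$, which is impossible.

The argument is short because $\hat A_\mu$ is discarded after the first step. The healthy block of the true matrix is just $\mu I_k$, so there is no perturbed linear system to analyze. The same lower bound on $\boldsymbol g$ also shows that every healthy sensor receives positive mass.

### 3.2 A Stronger Guarantee

We call a feasible point $\boldsymbol s$ of (1) *stationary* if
$$(\hat A_\mu\boldsymbol s)_i\ge(\hat A_\mu\boldsymbol s)_j\qquad\text{for all $i$ and all $j$ with }s_j>0. \tag{3}$$
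Every local minimizer is stationary, and (3) is the only consequence of optimality that we use. Moreover, the dimension $d$ enters the proof only through a lower bound on $M$. Improving that bound gives the next theorem.

**Theorem 2** *Assume that $\mu>0$, that $\mu+\lambda_{\min}(\Gamma)\ge0$, and that (2) holds for some $\delta>0$. If $\varepsilon<B_\delta\mu/k$, then every stationary point of (1) has support $\mathcal I$.*

The tolerated error is larger than in Theorem 1 by the factor $d/k$. In [3], the parameter $\mu$ is also chosen to make $\hat A_\mu$ positive definite. That choice is useful for computation, but neither theorem needs it.

### 3.3 Finite Sample Guarantee

Theorem 2 turns any entrywise tail bound for the graph estimators into a bound on the probability of failure.

**Corollary 2** *Fix $\Gamma$ and $\mu,\delta>0$ satisfying $\mu+\lambda_{\min}(\Gamma)\ge0$ and (2), and put $t:=B_\delta\mu/(2k)$. Then*
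$$P(\tilde{\mathcal I}_0\neq\mathcal I)\le P\big(|||\hat\Lambda_{\rm A}-\Lambda_{\rm A}|||_\infty\ge t\big)+P\big(|||\hat\Lambda_{\rm B}-\Lambda_{\rm B}|||_\infty\ge t\big).$$

For instance, suppose that with $n$ samples each probability on the right is at most $a\exp(-nt^2/C^2)$. Then recovery holds with probability at least $1-\eta$ once
$$n\ge \frac{4C^2k^2}{B_\delta^2\mu^2}\log\frac{2a}{\eta}.$$
Theorem 1 would give $d^2$ in place of $k^2$, which is the dependence seen in [3, Theorem 4].

## 4 Evaluation of the Error Tolerance

The next example shows that little is lost by the brevity of the argument.

**Proposition 1** *Let $k\ge2$, $\mu,\delta>0$ and $\varepsilon>2B_\delta\mu/(k-1)$. There exist a matrix $\Gamma$ satisfying Assumption 1, (2) and $\mu+\lambda_{\min}(\Gamma)>0$, and a symmetric nonnegative matrix $\hat\Gamma$ with $|||\hat\Gamma-\Gamma|||_\infty=\varepsilon$, such that no solution of (1) has support $\mathcal I$.*

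Thus the tolerance in Theorem 2 cannot be enlarged by more than the factor $2k/(k-1)$. We have not determined the optimal constant.

## 5 Conclusion

We proved the recovery theorem of Hara et al. from first-order optimality and a single test vector. The same argument applies to all stationary points and raises the error tolerance from $B_\delta\mu/d$ to $B_\delta\mu/k$. This tolerance has the correct order in $k$, $\mu$ and $\delta$.

## Supplemental Material

### A Proof of Theorem 1

The radicand in $B_\delta$ equals $(2+3\delta)^2$, so $2B_\delta=\delta/(1+\delta)$. The hypothesis on $\varepsilon$ forces $\mu>0$. Let $\boldsymbol s$ solve (1), and write
$$A:=A_\mu,\qquad \boldsymbol g:=A\boldsymbol s,\qquad M:=\max\{g_j;\ s_j>0\}.$$

**Step 1: every entry of $\boldsymbol g$ is large.** Some $s_j$ is at least $1/d$, and $\Gamma$ is nonnegative, so $M\ge\mu/d$. Hence $2\varepsilon<\delta M/(1+\delta)$.

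If $s_j>0$, we may move a little mass from $j$ to any $i$. The derivative of the objective in this direction must be nonnegative, which is (3). Since $\boldsymbol s$ is a probability vector, $\hat A_\mu\boldsymbol s$ and $\boldsymbol g$ differ by at most $\varepsilon$ in each entry. Taking $j$ in (3) to attain $M$, we obtain
$$g_i\ \ge\ M-2\varepsilon\ >\ \frac{M}{1+\delta}\ >\ 0\qquad\text{for all }i. \tag{4}$$

**Step 2: the support is $\mathcal I$.** Define $\boldsymbol z$ by
$$z_j:=s_j\quad(j\in\mathcal J),\qquad z_i:=-\frac1\mu\sum_{j\in\mathcal J}\Gamma_{ij}s_j\quad(i\in\mathcal I).$$
Since $\Gamma$ vanishes on $\mathcal I\times\mathcal I$, the vector $A\boldsymbol z$ vanishes on $\mathcal I$. Since $\boldsymbol z$ and $\boldsymbol s$ agree on $\mathcal J$ and $A$ is positive semidefinite,
$$0\ \le\ \boldsymbol z^\top A\boldsymbol z\ =\ \boldsymbol s^\top A\boldsymbol z\ =\ \boldsymbol g^\top\boldsymbol z\ =\ \sum_{j\in\mathcal J}s_j\Big(g_j-\frac1\mu\sum_{i\in\mathcal I}\Gamma_{ji}\,g_i\Big).$$
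Any term with $s_j>0$ would be negative, because $g_j\le M$, while $\frac1\mu\sum_{i\in\mathcal I}\Gamma_{ji}g_i>M$ by (2) and (4). Therefore $\boldsymbol s$ vanishes on $\mathcal J$. For $i\in\mathcal I$ we then have $\mu s_i=g_i$, which is positive by (4). ∎

### B Proof of Theorem 2

Let $\boldsymbol s$ be stationary, and define $A$, $\boldsymbol g$ and $M$ as above. Section A uses only $\mu>0$, Assumption 1, (2), (3), positive semidefiniteness of $A$, and the inequality $2\varepsilon<\delta M/(1+\delta)$. It therefore suffices to show that $M\ge\mu/k$.

Let $\boldsymbol u$ equal $1/k$ on $\mathcal I$ and $0$ on $\mathcal J$. The entries of $A\boldsymbol u$ equal $\mu/k$ on $\mathcal I$, and are at least $\mu/k$ on $\mathcal J$ by (2). Expanding $(\boldsymbol s-\boldsymbol u)^\top A(\boldsymbol s-\boldsymbol u)\ge0$ gives
$$M\ \ge\ \boldsymbol s^\top\boldsymbol g\ =\ \boldsymbol s^\top A\boldsymbol s\ \ge\ 2\boldsymbol s^\top A\boldsymbol u-\boldsymbol u^\top A\boldsymbol u\ \ge\ \frac{2\mu}{k}-\frac\mu k\ =\ \frac\mu k .\qquad ∎$$

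### C Proofs of Corollaries 1 and 2

By the triangle inequality,
$$\varepsilon\le|||\hat\Lambda_{\rm A}-\Lambda_{\rm A}|||_\infty+|||\hat\Lambda_{\rm B}-\Lambda_{\rm B}|||_\infty .$$
In Corollary 1, we have $\mu>0$ because $\mu$ is a diagonal entry of the positive definite matrix $A_\mu$. The right side tends to zero in probability, so Theorem 1 applies with probability tending to one. In Corollary 2, if both terms on the right are less than $t$, then $\varepsilon<B_\delta\mu/k$ and Theorem 2 applies. A union bound completes the proof. ∎

### D Proof of Proposition 1

Take $d=k+1$, $\mathcal I=\{1,\dots,k\}$ and $\mathcal J=\{d\}$. Let the only nonzero entries of $\Gamma$ be
$$\Gamma_{1d}=\Gamma_{d1}=(1+\delta)\mu,\qquad\Gamma_{dd}=(1+\delta)^2\mu .$$
Assumption 1 and (2) hold. The matrix $A_\mu$ is positive definite, since it is the direct sum of $\mu I_{k-1}$ and a $2\times2$ block with positive diagonal and determinant $\mu^2$. Obtain $\hat\Gamma$ from $\Gamma$ by setting $\hat\Gamma_{1i}=\hat\Gamma_{i1}=\varepsilon$ for all $i\in\mathcal I$.

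Suppose that a solution $\boldsymbol s$ of (1) has support $\mathcal I$, and let $\lambda:=\boldsymbol s^\top\hat A_\mu\boldsymbol s$. By (3), the entries of $\hat A_\mu\boldsymbol s$ equal $\lambda$ on $\mathcal I$, and the last entry is at least $\lambda$. The first and last entries give
$$\mu s_1+\varepsilon=\lambda,\qquad(1+\delta)\mu s_1\ge\lambda .$$
Hence $\varepsilon\le\delta\lambda/(1+\delta)=2B_\delta\lambda$. The uniform distribution on $\{2,\dots,k\}$ is feasible with objective value $\mu/(k-1)$, so $\lambda\le\mu/(k-1)$. This contradicts $\varepsilon>2B_\delta\mu/(k-1)$. ∎
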